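# Sample Optimal Non-Linear Meta-Learning by Task Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning pools many small tasks to learn a representation that they share. For linear regression tasks, alternating minimization attains a nearly optimal error rate with very few samples per task. How many are needed when the problem is non-linear was left open. We answer this question for binary classification with logistic heads on a smooth, possibly non-linear, $r$-dimensional representation, as the number $t$ of tasks grows.

The answer is a sharp entropy threshold. When the inputs have task-dependent densities, a task contributes all of its Fisher information if the entropy of its labels exceeds $r\log\log t$, and none of it otherwise. This determines the asymptotic minimax risk, including its constant. When the inputs take $d$ values, as in one-bit matrix completion, the threshold is $(\log t)^{2r/(d+r)}$ samples per task for almost every representation, even if all tasks have the same input distribution. Both thresholds are attained by alternating minimization on a subset of the tasks, selected by a small linear program.

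## 1 Introduction

In many applications it is easier to find new tasks than to obtain more labels for an existing one. Suppose that $t$ tasks, with $m$ samples each, use separate heads on one shared $r$-dimensional representation. If the heads were known, the representation could be estimated with error of order $1/\sqrt{mt}$. We ask how large $m$ must be for this rate to survive when the heads are unknown.

Thekumparampil, Jain, Netrapalli and Oh [TJNO21] studied this question for linear regression. They showed that alternating minimization is nearly optimal when $m$ is of order $\log t$. They argued that $m$ should not have to grow with $t$ at all, and removed the growth at low noise by discarding ill-conditioned tasks. They left open how to obtain the optimal rate, with the optimal number of samples per task, for the non-linear version of the problem.

The obstacle is bias. Fitting a non-linear head to $m$ samples biases the estimated representation by order $1/m$, and this does not average out over tasks. Bias corrections of any fixed order still require $m$ to be a power of $t$.

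| Method | Setting | Samples per task for error $O(1/\sqrt{mt})$ |
|---|---|---|
| Empirical risk minimization [HN04, DHK+21] | general inputs | $m\gtrsim t$ |
| Orthogonalization of fixed order $q$ [BJW24] | general inputs | $m\gg t^{1/q}$ |
| Spectral methods [NSXY24, CCK26] | Gaussian inputs, linear representation | independent of $t$ |
| **Theorem 1 (upper and lower bound)** | task-dependent densities | $m=(1+o(1))\frac rH\log\log t$ |
| **Theorem 3 (upper and lower bound)** | $d$ input values | $m=(\log t)^{2r/(d+r)+o(1)}$ |

*Table 1: Per-task sample complexity in fixed dimension. The row for Theorem 1 shows the case in which every task has entropy $H$ per label.*

**Contributions.** We determine the per-task sample complexity for logistic heads in the two basic input models. For continuous inputs we obtain the exact asymptotic minimax risk throughout the critical range $m\asymp\log\log t$. For discrete inputs we obtain the exact exponent of $\log t$. In both models $m$ must grow with $t$.

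We also show that task subset selection suffices to attain these limits, provided that it looks at the labels. The heads and gradients are the ordinary ones. Above the threshold, discarding a vanishing fraction of the tasks reduces the bias of the gradient to $O(t^{-2})$.

Our results are asymptotic in $t$, with all dimensions fixed. As in [TJNO21], the algorithm needs an initial point. We construct one for linear representations.

**Notations:** Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $g(z)=1/(1+e^{-z})$. We write $\operatorname{clip}(z)=\max(-1,\min(1,z))$. The positive constants $c,C$ do not depend on $t$ or $m$.

### 1.1 Related work

**Representation learning for meta-learning.** Guarantees for empirical risk minimization over non-linear representations [DHK+21, TJJ20] contain a term that does not decrease with $t$. Spectral methods remove this term for classification [NSXY24], and [CCK26] gives sharp rates. These methods use the exact symmetry of Gaussian inputs and a linear representation. Distribution-free learning of halfspaces from few samples per task is studied in [ABB+24], at slower rates.

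**Incidental parameters.** The heads are incidental parameters in the sense of Neyman and Scott [NS48]. Conditioning on a sufficient statistic removes a logistic intercept. It fails for generic features, because the sufficient statistic then determines the whole likelihood.

Moment conditions that eliminate the heads exactly or approximately are developed in [Bon12, DW23], and for average effects in [BDPW26]. Orthogonality to polynomials in the sufficient statistic, which we also impose, is the higher-order orthogonality of [WL96, BJW24]. Our contribution is to identify the largest order that can be imposed without losing information, and to show that no estimator does better.

**Techniques.** Our equidistribution argument follows the second-moment analysis of subset-sum hashing [IN96]. Polynomial approximation is a standard source of lower bounds [LNS99]. Lemma D.4 is a weighted polynomial inequality of the type studied in [NT86].

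## 2 Problem formulation

The representation is a map $\phi_\theta:\mathbb R^d\to\mathbb R^r$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$. A task is a pair $\tau=(P,v)$, where $P$ is an input distribution and $v\in\mathbb R^r$ is a head. Its $m$ samples are independent and satisfy
$$x_j\sim P,\qquad \Pr(y_j=1\mid x_j)=g(\langle v,\phi_\theta(x_j)\rangle),\qquad y_j\in\{0,1\}.$$

Fix a compactly supported distribution $P_0$. Let $\mathcal M(\kappa,B)$ be the set of tasks with $\kappa^{-1}\le dP/dP_0\le\kappa$ and $\|v\|\le B$. The $t$ tasks are drawn independently from an unknown distribution $\Pi$ on $\mathcal M(\kappa,B)$. Fix an interior point $\theta^*$ of $\Theta$, and write $\dot\phi=\nabla_\theta\phi_\theta\in\mathbb R^{p\times r}$.

**Assumption 1.** The map $(\theta,x)\mapsto\phi_\theta(x)$ is $C^2$. The coordinates of $\phi_{\theta^*}$ are linearly independent in $L^2(P_0)$. The span in $L^2(P_0)$ of the entries of $\phi_\theta$ and $\dot\phi_\theta$ has constant dimension for $\theta$ near $\theta^*$.

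The last condition holds on an open dense set of $\theta^*$, since rank is lower semicontinuous. A basic example is the *linear representation*
$$\phi_\theta(x)=U^\top x,\qquad U=\begin{pmatrix}\mathbf I_r\\ \theta\end{pmatrix},\qquad \theta\in\mathbb R^{(d-r)\times r},\quad d>r.$$

**Assumption 2.** One of the following holds.

- **(C) Continuous inputs.** $P_0$ has a density, $\nabla_x\phi_{\theta^*}$ has rank $r$ almost everywhere, and $\phi_{\theta^*}(x)$ has a bounded density under $P_0$.
- **(D) Discrete inputs.** The representation is linear, every task has $P=P_0=\mathrm{Unif}\{e_1,\dots,e_d\}$, and the heads have a density under $\Pi$.

Setting (D) is one-bit matrix completion [DPBW14], with entries sampled with replacement.

For a task $\tau$, put $w=g'(\langle v,\phi\rangle)$. Let $\dot\phi^\perp$ be the residual of $\dot\phi$ after projecting each entry, in $L^2(w\,dP)$, onto the span of the coordinates of $\phi$. At $\theta^*$, define
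$$I_\tau=\mathbb E_P\big[w\,(\dot\phi^\perp v)(\dot\phi^\perp v)^\top\big],\qquad H_\tau=\text{the conditional entropy of }y_1\text{ given }x_1.$$
The matrix $I_\tau$ is the Fisher information per sample about $\theta$ when $v$ is unknown. The usual Cramér–Rao covariance is $(mtI_\infty)^{-1}$, where $I_\infty=\mathbb E_\Pi I_\tau$.

Let $\mathcal N_t$ consist of the pairs $(\theta_0,\Pi_0)$ such that $\Pi_0$ is supported on $\mathcal M(2\kappa,2B)$ and
$$\|\theta_0-\theta^*\|\le t^{-1/5},\qquad \mathrm{TV}(\Pi_0,\Pi)\le t^{-1/5}.$$
In setting (D) we continue to require $P=P_0$ for every task. The local minimax risk is
$$\mathcal R_t=\inf_{\hat\theta}\ \sup_{(\theta_0,\Pi_0)\in\mathcal N_t}\mathbb E\|\hat\theta-\theta_0\|^2 .$$

## 3 Main results

***Continuous inputs:*** Our first result gives the minimax risk exactly.

**Theorem 1.** *Suppose that Assumptions 1 and 2(C) hold, that $m/\log\log t\to\alpha\in[0,\infty)$, and that $\Pi(\alpha H_\tau=r)=0$. Put*
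$$I_\alpha=\mathbb E_\Pi\big[I_\tau\,\mathbf 1\{\alpha H_\tau>r\}\big].$$
*Then*
$$\lim_{t\to\infty}mt\,\mathcal R_t=\operatorname{tr}(I_\alpha^{-1}),$$
*where the right side is $+\infty$ if $I_\alpha$ is singular.*

*If $I_\alpha\succ0$, then Algorithm 1, initialized within $o(m^{-1/2})$ of $\theta^*$, attains this risk. Along every sequence in $\mathcal N_t$ it satisfies $\sqrt{mt}\,(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_\alpha^{-1})$.*

**Remark 1:** The quantity $mH_\tau$ is the entropy of the labels of task $\tau$. Tasks below the level $r\log\log t$ are asymptotically useless, however large their Fisher information is. Tasks above it lose nothing. Thus the tasks with the noisiest labels are the first to become useful as $m$ grows.

**Corollary 2.** *In setting (C), suppose that the representation is linear and that the heads have a density which is positive near the origin. Let $m\sim a\log_2\log t$. Then $\mathcal R_t=O(1/(mt))$ if $a>r$, and $mt\,\mathcal R_t\to\infty$ if $a<r$.*

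*Proof.* Here $\alpha=a/\log2$. If $a<r$, then $I_\alpha=0$ because $H_\tau\le\log2$. If $a>r$, all tasks with sufficiently small heads have $\alpha H_\tau>r$. Since $\langle\Delta,I_\tau\Delta\rangle\ge c\|\Delta v\|^2$ for $\Delta\in\mathbb R^{(d-r)\times r}$, we get $I_\alpha\succ0$. Discarding a small fraction of the samples avoids the countably many excluded values of $\alpha$. ∎

**Remark 2:** The lower bound changes the input density of a vanishing fraction of the tasks, by a factor of at most two. It is therefore consistent with results that assume exactly Gaussian inputs for every task.

***Discrete inputs:*** In the second setting, the lower bound needs no variation in the input distribution.

**Theorem 3.** *In setting (D), let $m=(\log t)^{\beta+o(1)}$ with $\beta>0$, and put*
$$\beta^*=\frac{2r}{d+r}.$$
*For Lebesgue-almost every $\theta^*$, the following hold.*

1. *If $\beta<\beta^*$, then $\mathcal R_t\ge\exp((\log t)^c)/t$ for some $c>0$ and all large $t$.*
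2. *If $\beta>\beta^*$, then Algorithm 1, initialized within $m^{-d}$ of $\theta^*$, satisfies*
$$\sqrt{mt}\,(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_\infty^{-1}),\qquad mt\,\mathbb E\|\hat\theta-\theta_0\|^2\to\operatorname{tr}(I_\infty^{-1})$$
*along every sequence in $\mathcal N_t$.*

**Remark 3:** Below $\beta^*$, the optimal rate is missed by more than any power of $\log t$. Above it, the Cramér–Rao covariance is attained. For example, two input values and one feature give the threshold $(\log t)^{2/3}$.

**Remark 4:** The two thresholds have a common form. Let $\mathcal H$ be the entropy of $S=\sum_jy_j\phi_{\theta^*}(x_j)$ given the inputs. It equals $mH_\tau$ in (C) and $\frac d2\log m+O(1)$ in (D). In both settings the transition occurs at
$$\mathcal H=(1+o(1))\,r\log\frac{\log t}{\sqrt m}.\tag{1}$$

**Remark 5:** The algorithm uses neither $\Pi$ nor $\theta^*$. For linear representations, Appendix A.3 obtains an adequate initial point from $\sqrt t$ of the tasks, with probability tending to one. For general representations in (C), the classical $O(1/m)$ accuracy of empirical risk minimization suffices whenever its usual identifiability and regularity conditions hold [HN04].

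The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

## 4 Alternating minimization

Fix the current parameter $\theta$ and one task. All heads are fitted by maximum likelihood over $V=\{v:\|v\|\le3B\}$. Fit a pilot head $\tilde v$ on $\lceil\sqrt m\rceil$ samples, and index the remaining $n=m-\lceil\sqrt m\rceil$ samples by $j$. Given their inputs $X$, put
$$a_j=\phi_\theta(x_j),\qquad S(y)=\sum_jy_ja_j,\qquad \Lambda(v)=\sum_j\log(1+e^{\langle v,a_j\rangle}).$$
The model assigns probability $p_v(y)=\exp(\langle v,S(y)\rangle-\Lambda(v))$ to $y\in\{0,1\}^n$. Let $\hat v(y)$ be the head fitted to these labels, and define
$$R(y)=\sum_j\dot\phi_\theta(x_j)\big(y_j-g(\langle\hat v(y),a_j\rangle)\big).$$
The gradient in $\theta$ of the log-likelihood at the fitted head is $R(y)\hat v(y)$. We use its sample-split version $\psi=R(y)\tilde v$.

### 4.1 Subset selection

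Selection has two stages.

First, we discard the task if $\hat v(y)$ lies on the boundary of $V$, or if its training loss $-\log p_{\hat v(y)}(y)$ is at most $r\log\log t$. We record this by redefining $R(y)=0$ for such $y$.

Second, we keep the task with a probability $\chi(y)$ given by a linear program. Let $W(y)$ be the uniform average of $p_v(y)$ over $\|v\|\le2B$. Let $D=\lceil C_0(m+\log t)\rceil$, where $C_0$ is a large constant depending on $B$ and the bounds on $\phi,\dot\phi$. In setting (C), let $\mathcal C$ be a grid of cubes of side $\ell=1/\log n$ in $\mathbb R^r$. In setting (D), let $\mathcal C=\{\mathbb R^r\}$. Choose $\chi:\{0,1\}^n\to[0,1]$ to solve
$$\min\ \sum_yW(y)(1-\chi(y))\quad\text{subject to}\quad\sum_{y:\,S(y)\in A}\chi(y)R(y)\,q(S(y))=0\tag{2}$$
for all $A\in\mathcal C$ and all monomials $q$ of degree at most $D$.

The program is feasible because $\chi=0$ is allowed. Its size is polylogarithmic in $t$. Indeed, $n=O(\log\log t)$ in (C), and in (D) we may take $\chi$ to depend only on the $d$ label counts.

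> **Algorithm 1: Alternating minimization with label-dependent task selection**
>
> **Required:** Data and an initial point $\theta_1$.
>
> 1. Set $K=\lfloor\frac34\log_2t\rfloor$. Form disjoint batches of $t_k=\lfloor2^{k-1-K}t\rfloor$ tasks, for $1\le k\le K$.
> 2. For $k=1,\dots,K$:
>    - For each task $i$ in batch $k$, compute $\psi_i$ and $\chi_i$ at $\theta_k$. Put $i$ in $\mathcal T_k$ with probability $\chi_i(y^{(i)})$.
>    - Let $\theta_{k+1}$ be the projection onto $\Theta$ of $\ \theta_k+\big(\sum_{i\in\mathcal T_k}\psi_i\psi_i^\top\big)^\dagger\sum_{i\in\mathcal T_k}\psi_i$.
> 3. Return $\hat\theta=\sum_kt_k\theta_{k+1}\big/\sum_kt_k$.

## 5 Proof sketch

A change of order $t^{-1/2}$ in $\theta$ can be accompanied by a much larger change in the unknown task distribution. The latter adds to the score a combination of exponentials $e^{\langle u,S\rangle}$, whose coefficients may be as large as a small power of $t$. Such combinations behave like polynomials in $S$ of degree about $\log t$.

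The range of $S$ has diameter of order $m$, so these polynomials resolve distances of about $m/\log t$. The typical values of $S$ occupy a window of width $\sqrt m$, which contains about $(\log t/\sqrt m)^r$ resolvable cells. There are about $e^{\mathcal H}$ typical values. Comparing the two counts gives (1).

**Below the threshold:** Most typical values are alone in their cells. A polynomial in $S$ can then interpolate the score for $\theta$. Hence a change in the task distribution hides the change in the representation.

**Above the threshold:** By linear programming duality, the fraction discarded in (2) is at most
$$\sum_yW(y)\operatorname{clip}\big\langle R(y),q(S(y))/W(y)\big\rangle$$
for some piecewise polynomial $q$. Most cells now contain many typical values, and within a cell $R$ is nearly a centered Gaussian. The function $\operatorname{clip}$ is odd, so the sum tends to zero.

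## 6 Conclusion

For logistic heads, the number of samples needed per task is governed by the entropy of a task's sufficient statistic. Alternating minimization over a suitable subset of tasks attains this limit for both continuous and discrete inputs.

Several questions remain. We do not treat growing dimension, the critical case $\beta=\beta^*$, or the exceptional representations in Theorem 3. Our proofs also use the low-dimensional sufficient statistic of the logistic model, so other links would need a different argument.

# Appendix

Appendix A analyzes the iteration, and Appendix B analyzes the selection rule. Appendix C proves the lower bounds. Appendix D collects known results and technical lemmas.

Call a task *rich* if $\alpha H_\tau>r$ in (C), or if $\beta>\beta^*$ in (D). Call it *poor* if the reverse strict inequality holds. Put $\mathcal I=\mathbb E_\Pi[I_\tau\mathbf 1\{\tau\text{ rich}\}]$.

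## A Analysis of Algorithm 1

In Appendices A and B we assume $\mathcal I\succ0$, so $m\to\infty$. In (D) with $\beta>\beta^*$, positivity follows from $\langle\Delta,I_\tau\Delta\rangle\ge c\|\Delta v\|^2$.

Let $\rho$ bound the initial error. We may take $t^{-1/10}\le\rho=o(m^{-1/2})$ in (C), and $\rho=m^{-d}$ in (D). Let $\theta$ be any deterministic sequence with $\|\theta-\theta^*\|\le2\rho$. A limit that holds along every such sequence holds uniformly on this ball.

Evaluate $\phi$, $w$ and $\dot\phi^\perp$ at $\theta$. With $\mu_j=g(\langle v,a_j\rangle)$, put
$$Z=\frac1{\sqrt n}\sum_ja_j(y_j-\mu_j),\qquad T=\frac1{\sqrt n}\sum_j\dot\phi^\perp(x_j)(y_j-\mu_j).$$
Under the data law $(\theta,\tau)$, both have bounded moments of every order.

### A.1 Analysis of one task

**Lemma A.1.** *Let $E$ be the event that the task passes the first selection stage. Under $(\theta,\tau)$, uniformly over $\tau\in\mathcal M(2\kappa,2B)$,*
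$$R/\sqrt n=\mathbf 1_ET+O(n^{-1/2})\quad\text{in every }L^k.$$
*Moreover, $\Pr(E)\to1$ for a rich task and $\Pr(E)\to0$ for a poor task.*

*Proof.* Except with probability $Ce^{-cn}$, the function $\Lambda$ is $cn$-strongly convex on $V$, and then $\|\hat v-v\|\le C\|Z\|/\sqrt n$. In particular, $\hat v$ is interior with probability $1-Ce^{-cn}$.

At an interior maximum the residuals are orthogonal to the features, so we may replace $\dot\phi$ by $\dot\phi^\perp$ in $R$. Thus, on $E$,
$$R=\sqrt n\,T-\sum_j\dot\phi^\perp(x_j)w(x_j)\langle a_j,\hat v-v\rangle+O(n\|\hat v-v\|^2).$$
The terms $w(x_j)\dot\phi^\perp(x_j)\otimes a_j$ are independent, bounded and centered. Their sum is $O(\sqrt n)$ in every $L^k$, which proves the expansion.

The training loss is $-\log p_v(y)+O_P(1)=n(H_\tau+o_P(1))$. This proves the last claim. ∎

**Lemma A.2.** *For all inputs $X$ and all $v\in V$, we have $\|\sum_yp_v(y)\chi(y)R(y)\|\le t^{-2}$.*

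*Proof.* By (2), the Taylor polynomial of degree $D$ of $e^{\langle v,S\rangle}$ contributes zero. Both $|\langle v,S\rangle|$ and $\|R\|$ are at most $Cn$, and $\Lambda\ge0$. The remainder therefore contributes at most $e^{Cn}(Cn)^{D+1}/(D+1)!$, which is at most $t^{-2}$ for large $C_0$. ∎

**Lemma A.3 (Subset selection).** $\int_{\{\tau\text{ rich}\}}\mathbb E_{\theta,\tau}[1-\chi]\,\Pi(d\tau)\to0$.

A proof is in Appendix B. Let $\iota$ be the selection indicator, so that $\mathbb E[\iota\mid X,y]=\chi(y)$.

**Lemma A.4.** *Generate a task and its data from $(\theta_0,\Pi_0)\in\mathcal N_t$, and compute $\iota$ and $\psi$ at $\theta$. With $\Delta=\theta_0-\theta$,*
$$\frac1m\mathbb E[\iota\psi]=\mathcal I\Delta+o(\|\Delta\|)+O(t^{-2}),\qquad\frac1m\mathbb E[\iota\psi\psi^\top]\to\mathcal I.$$

*Proof.* Fix $\tau$. Choose $v'=v+O(\|\Delta\|)$ such that
$$\langle v'-v,\phi\rangle=\langle\Delta,(\dot\phi-\dot\phi^\perp)v\rangle.$$
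For the $n$ main samples, let $L_1$ and $L_2$ be the likelihood ratios of $(\theta_0,v)$ and $(\theta,v')$ with respect to $(\theta,v)$.

Each ratio has the form $\prod_j(1+\epsilon_j(y_j-\mu_j))$, where $\epsilon_j$ is the change in the $j$-th logit up to $O(\|\Delta\|^2)$. Distinct products of the $y_j-\mu_j$ are orthogonal, and $n\|\Delta\|^2\to0$. Hence, in $L^2$,
$$L_1\to1,\qquad L_1-L_2=\sqrt n\,\langle\Delta,Tv\rangle+O(n\|\Delta\|^2).$$
Lemma A.2 gives $\mathbb E_{\theta,\tau}[\iota RL_2]=O(t^{-2})$. Therefore
$$\frac1n\mathbb E_{\theta_0,\tau}[\iota R]=\mathbb E_{\theta,\tau}\Big[\frac{\iota R}{\sqrt n}\langle\Delta,Tv\rangle\Big]+O(\sqrt n\|\Delta\|^2+t^{-2}).$$

By Lemmas A.1 and A.3, $\iota R/\sqrt n-\mathbf 1\{\tau\text{ rich}\}T$ tends to zero in every $L^k$ when $\tau\sim\Pi$. Given $\tau$, the pilot $\tilde v$ is bounded, independent of the main samples, and consistent for $v$. Also $\mathbb E_{\theta,\tau}[(Tv)(Tv)^\top]\to I_\tau$.

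Both claims follow for $\Pi$. The normalized moments are bounded uniformly in $\tau$, so they also hold for $\Pi_0$. ∎

### A.2 Proof of the upper bounds in Theorems 1 and 3

Put $e_k=\theta_k-\theta_0$. With sums over batch $k$, define
$$\xi_k=\frac1{mt_k}\sum_i\big(\iota_i\psi_i-\mathbb E[\iota_i\psi_i\mid\theta_k]\big),\qquad J_k=\frac1{mt_k}\sum_i\iota_i\psi_i\psi_i^\top.$$
Set $\xi_k=0$ once an iterate has left the ball of radius $2\rho$ around $\theta^*$.

We have $t_k\ge ct^{1/4}$ and $\|\psi_i\|\le Cm$. By Hoeffding's inequality, outside an event of probability $\exp(-t^c)$, every $\xi_k$ and $J_k$ is within $t^{-1/9}$ of its conditional mean. The exceptional event is negligible because $\Theta$ is bounded.

Outside it, Lemma A.4 and induction show that the iterates stay in the ball, that the projection is inactive, and that
$$\|e_{k+1}-\mathcal I^{-1}\xi_k\|\le\eta_t(\|e_k\|+\|\xi_k\|)+Ct^{-2}\tag{3}$$
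for a deterministic sequence $\eta_t\to0$.

Since $\mathbb E\|\xi_k\|^2\le C/(mt_k)$, the sum $\sum_kt_k\|\xi_k\|$ is $O(\sqrt{t/m})$ in $L^2$. Using $t_{k+1}\le3t_k$ in (3),
$$(1-3\eta_t)\sum_kt_k\|e_k\|\le Ct^{1/4}+C\sum_kt_k\|\xi_k\|.$$
Multiplying (3) by $t_k$ and summing now gives
$$\sqrt{m/t}\,\sum_kt_ke_{k+1}=\mathcal I^{-1}\sqrt{m/t}\,\sum_kt_k\xi_k+o_{L^2}(1).$$

The variable $\sqrt{m/t}\sum_kt_k\xi_k$ is a sum of martingale differences, one per task. They are bounded by $C\sqrt{m/t}$, and their total conditional covariance tends to $\mathcal I$ by Lemma A.4. Since $\sum_kt_k\sim t$, the martingale central limit theorem gives the normal limit, and the second moments converge as claimed. ∎

### A.3 Initialization

Suppose that the representation is linear and $\mathbb E_\Pi vv^\top\succ0$. Reserve $\lceil\sqrt t\rceil$ tasks. From each half of each task, estimate the vector $b=Uv\in\mathbb R^d$. Average the outer products of the two estimates, and take the leading $r$-dimensional singular subspace. If the estimates have bias at most $\epsilon$ and norm $O(\log m)$, the resulting error is $O(\epsilon)+O_P(t^{-1/5})$.

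In (C), use $d$-dimensional logistic regression over a large ball. Expanding its first-order condition as in Lemma A.1 gives $\epsilon=O(1/m)$.

In (D), suppose that an input occurs $k$ times, with $N$ positive labels and success probability $\mu$. The harmonic numbers $h_N=\sum_{j\le N}1/j$ satisfy
$$\mathbb Eh_N=\int_0^\mu\frac{1-(1-u)^k}{u}\,du=\sum_{j=1}^k\frac{1-(1-\mu)^j}{j}.$$
Thus $h_N-h_{k-N}$ estimates $\log(\mu/(1-\mu))$ with bias $O(e^{-ck})$. Hence $\epsilon=O(e^{-cm})=o(m^{-d})$.

## B Analysis of task subset selection

### B.1 Duality

Choose entries $\zeta$ of $\dot\phi$ that complete the coordinates of $\phi$ to a basis of the span in Assumption 1. The same choice works near $\theta^*$.

Whenever $R\ne0$, the residuals are orthogonal to the features. All entries of $R$ are therefore linear combinations of its $\zeta$-entries, with coefficients independent of $y$. Keeping only these entries does not change (2), and we do so for both $R$ and $T$ in this appendix.

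The pair $(Z,T)$ is then asymptotically Gaussian with independent components. Their covariances, evaluated at $\theta^*$, are
$$\Sigma=\mathbb E_P[w\phi\phi^\top]\succ0,\qquad\Gamma=\mathbb E_P[w\zeta^\perp(\zeta^\perp)^\top]\succ0.$$

The Lagrangian of (2) is $\sum_y[W(1-\chi)+\chi\langle R,q(S)\rangle]$. By strong duality, for each $A\in\mathcal C$ there is a vector-valued polynomial $q_A$ of degree at most $D$ such that
$$\sum_{S(y)\in A}W(1-\chi)=\sum_{S(y)\in A}\min\big(W,\langle R,q_A(S)\rangle\big)\le\sum_{S(y)\in A}W\operatorname{clip}\big\langle R,q_A(S)/W\big\rangle.\tag{4}$$
We regard $W$ and $p_v$ as functions of $s=S(y)\in\mathbb R^r$. Their logarithms are $3B$-Lipschitz.

### B.2 A local limit theorem at fine resolution

In (C), put $\delta=1/(nD)$. In (D), put $\delta=n^{-(d-r)/(2r)+\epsilon_0}$, where $\epsilon_0>0$ is small enough that, for large $t$,
$$\delta D/n\le n^{-\epsilon_0}.\tag{5}$$
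This is possible because $D/n=n^{\max(0,1/\beta-1)+o(1)}$ and $\beta>\beta^*$.

Let $Z_\delta=Z+\delta\eta/\sqrt n$, with $\eta$ an independent standard Gaussian vector. Given $X$, let $f_u$ be the density of the complex measure $\mathbb E_v[e^{i\langle u,T\rangle};Z_\delta\in\cdot\,]$. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. In (D), call $X$ *balanced* if every input has frequency within $n^{-1/3}$ of $1/d$. This has probability tending to one.

**Lemma B.1.** *For every rich task and every $u$,*
$$\mathbb E_X\big\|f_u-e^{-u^\top\Gamma u/2}\varphi_\Sigma\big\|_{L^1}\to0.$$
*In (D), $f_u$ also converges uniformly, along every sequence of balanced inputs and every convergent sequence of heads in $V$.*

*Proof.* Since $|f_u|\le f_0$ and $f_0$ is a probability density, it suffices for the first claim to prove convergence in probability in $L^1$ on bounded sets. Put
$$s_j=\langle\omega,a_j\rangle+\langle u,\zeta^\perp(x_j)\rangle/\sqrt n,\qquad\Phi(\omega)=\mathbb E_ve^{i\sum_js_j(y_j-\mu_j)}.$$
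Fourier inversion gives
$$f_u(z)=\frac{n^{r/2}}{(2\pi)^r}\int\Phi(\omega)\,e^{-\delta^2\|\omega\|^2/2}\,e^{-i\sqrt n\langle\omega,z\rangle}\,d\omega.\tag{6}$$
The $\mu_j$ are bounded away from $0$ and $1$, so
$$|\Phi(\omega)|\le C_u\exp\Big(-c\sum_j\operatorname{dist}(\langle\omega,a_j\rangle,2\pi\mathbb Z)^2\Big).\tag{7}$$

For a small constant $c_0$ and $\|\omega\|\le c_0$, this bound is $C_ue^{-cn\|\omega\|^2}$ whenever $\sum_ja_ja_j^\top\succeq cn\mathbf I$. By the central limit theorem and dominated convergence, these frequencies give the claimed limit, uniformly in $z$. It remains to bound the other frequencies.

**Setting (D):** Write $\omega=2\pi k+\omega'$, with $k$ the integer vector nearest to $\omega/2\pi$. Then
$$\operatorname{dist}(U^*\omega,2\pi\mathbb Z^d)\ge c\max\{\|\omega'\|,\operatorname{dist}(\theta^*k,\mathbb Z^{d-r})\}.$$
By Lemma D.3, this is at least $n^{-1/2+c}$ for $c_0\le\|\omega\|\le(\log n)/\delta$. Replacing $\theta^*$ by $\theta$ changes the distance by $O(1/n)$. For balanced inputs, (7) is therefore at most $\exp(-n^c)$ in this range. The Gaussian factor in (6) makes all larger frequencies negligible. This proves uniform convergence.

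**Setting (C):** Fix $\epsilon>0$ with $\alpha(H_\tau-4\epsilon)>r$. Partition the input space into finitely many sets of positive probability, on each of which the two label log-probabilities at $\theta^*$ vary by less than $\epsilon/2$. Let $\tilde p(y)=\prod_j\tilde p_j(y_j)$ use the label probabilities at one representative of each set. Define
$$\mathcal Y=\{y:\tilde p(y)\le e^{-n(H_\tau-\epsilon)}\}.$$
Cross-entropy is at least entropy, so $\Pr(y\in\mathcal Y)\to1$. Let $\Phi_{\mathcal Y}$ be the part of $\Phi$ that comes from $y\in\mathcal Y$.

Condition on the set containing each $x_j$. This fixes $\mathcal Y$ and leaves the inputs independent. In
$$|\Phi_{\mathcal Y}(\omega)|^2=\sum_{y,y'\in\mathcal Y}p_v(y)p_v(y')\prod_je^{is_j(y_j-y_j')},$$
the expectation of each summand therefore factorizes over $j$.

If $y_j=y_j'$, the factor is at most $e^{2\epsilon}\tilde p_j(y_j)^2$. Otherwise it is $\mathbb E[w(x_j)e^{\pm is_j}]$. By Lemma D.5, there is a constant $\Omega\ge c_0$ such that this has modulus at most $\epsilon\tilde p_j(y_j)^2$ for $\|\omega\|\ge\Omega$ and large $t$. Summing first over $y'$,
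$$\mathbb E_X|\Phi_{\mathcal Y}(\omega)|^2\le(e^{2\epsilon}+\epsilon)^ne^{-n(H_\tau-\epsilon)}\le e^{-n(H_\tau-4\epsilon)}\qquad(\|\omega\|\ge\Omega).$$

Split (6) with a smooth cutoff that equals one on $\|\omega\|\le\Omega$ and vanishes for $\|\omega\|\ge2\Omega$. There are three remaining contributions.

- On $c_0\le\|\omega\|\le2\Omega$, the expectation of (7) is $O(e^{-cn})$. This follows from compactness and the fact that $\phi_{\theta^*}(x)$ has a density.
- Removing the low frequencies is a bounded operation on $L^1$. The high-frequency part from $y\notin\mathcal Y$ thus has expected $L^1$ norm at most $C\Pr(y\notin\mathcal Y)\to0$.
- By Plancherel's theorem, the high-frequency part from $y\in\mathcal Y$ has expected squared $L^2$ norm at most
$$Cn^{r/2}\delta^{-r}e^{-n(H_\tau-4\epsilon)}=(\log t)^{r-\alpha(H_\tau-4\epsilon)+o(1)}\to0.$$

This proves the lemma. ∎

### B.3 Symmetry against polynomials

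**Lemma B.2.** *Fix a rich task. Let $Q$, which may depend on $X$, be a vector-valued polynomial of degree at most $D'\ge1$ on each grid cube of side $\ell$. Suppose that $D'\delta/\ell\to0$ and $\|\tilde Q(S)-Q(S)\|=o_P(1)(1+\|Q(S)\|)$. Then*
$$\mathbb E_{\theta,\tau}\operatorname{clip}\langle R/\sqrt n,\tilde Q(S)\rangle\to0.$$

*Proof.* Put $\nu=Q/\sqrt{1+\|Q\|^2}$, and define $\tilde\nu$ likewise. Then $\tilde\nu(S)-\nu(S)\to0$ in probability.

Fix $\epsilon,L>0$. In each cube, mark the points within $L\delta$ of a face. Also mark those within $L\delta$ of the zero set of any nonzero polynomial
$$Q_l^2-b^2(1+\|Q\|^2),\qquad b\in\epsilon\mathbb Z\cap[0,1].$$
If one of these polynomials vanishes identically, then $\nu_l$ is constant on the cube. Hence each coordinate of $\nu$ varies by at most $\epsilon$ within distance $L\delta$ of an unmarked point.

By Theorem D.1, the marked points occupy a fraction $o(1)$ of each cube. By Lemma B.1 with $u=0$, the point $S+\delta\eta$ is marked with probability $o(1)$. Since $\epsilon$ and $L$ are arbitrary, $\nu(S)-\nu(S+\delta\eta)\to0$ in probability.

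For every bounded function $F$, Lemma B.1 also gives
$$\mathbb E\big[e^{i\langle u,T\rangle}F(\nu(S+\delta\eta))\big]-e^{-u^\top\Gamma u/2}\,\mathbb EF(\nu(S+\delta\eta))\to0.$$
Together with Lemma A.1, this shows that every subsequential limit of $(R/\sqrt n,\tilde\nu(S))$ is a pair $(G,N)$ in which $G\sim\mathcal N(0,\Gamma)$ is independent of $N$.

Consider the function $\operatorname{clip}(\langle G,N\rangle/\sqrt{1-\|N\|^2})$, extended as $\operatorname{sign}\langle G,N\rangle$ when $\|N\|=1$. It is bounded and odd in $G$. Its discontinuities have probability zero because $\Gamma\succ0$. Its expectation therefore tends to zero. ∎

### B.4 Proof of Lemma A.3 for continuous inputs

On each cube, $W$ and $p_v$ are constant up to a factor $1+O(\ell)$. Let $q$ equal $q_A$ on the cube $A$. Reweighting (4) cube by cube and summing gives
$$\mathbb E_v[1-\chi]\le\mathbb E_v\operatorname{clip}\langle R,q(S)/W\rangle+O(\ell).$$
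Apply Lemma B.2 with $\tilde Q=\sqrt n\,q/W$ and $D'=D$. Here $Q$ is obtained from $\tilde Q$ by freezing $W$ on each cube. Then integrate over the rich tasks. ∎

### B.5 Proof of Lemma A.3 for discrete inputs

Now (4) involves a single polynomial $q$, and taking $D'=D$ would give the wrong exponent. We show that $q$ has local degree only about $D/n$. Assume that $X$ is balanced and $q\not\equiv0$.

The left side of (4) is nonnegative and $\sum_yW(y)=1$. Therefore
$$\sum_y\max\{0,-\langle R(y),q(S(y))\rangle\}\le1.\tag{8}$$

**Growth of the dual polynomial:** Fix $s_0=\nabla\Lambda(v_0)$ with $\|v_0\|\le2B$. Put $\gamma=C_1D/n$, with $C_1\ge3B$ a large constant. Let $s_1$ maximize $\|q(s)\|e^{-\gamma\|s-s_0\|}$.

Lemma D.4 gives $\|s_1-s_0\|\le3n/C_1$. By strong convexity of $\Lambda$, we can write $s_1=\nabla\Lambda(v_1)$ with $\|v_1-v_0\|\le B/2$.

By maximality, $\|q(s)\|\le\|q(s_1)\|e^{\gamma\|s-s_1\|}$ for all $s$. Lemma D.4 then bounds $q$ by $C\|q(s_1)\|$ on the complex ball of radius $1/(\gamma\log D)$ around $s_1$. By Cauchy's estimate and (5),
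$$\|q(s)-q(s_1)\|=o(\|q(s_1)\|)\qquad\text{for }\|s-s_1\|\le\delta\log n.\tag{9}$$

Put $e=q(s_1)/\|q(s_1)\|$, and define $Z,T$ using the head $v_1$. We claim that, uniformly in $X$, $v_1$ and $e$,
$$\Pr\nolimits_{v_1}\big(\|S-s_1\|\le\delta\log n,\ \|T+e\|\le\tfrac14\big)\ge n^{-C}.\tag{10}$$
By compactness, it suffices to consider sequences along which $v_1$ and $e$ converge. By the uniform convergence in Lemma B.1, $f_0(0)$ has a positive limit, and the law of $T$ given $Z_\delta=0$ tends to a nondegenerate Gaussian. Hence
$$\mathbb E_{v_1}\big[\mathbf 1\{\|T+e\|\le\tfrac14\}\,e^{-\|S-s_1\|^2/(2\delta^2)}\big]\ge c(\delta/\sqrt n)^r.$$
Values with $\|S-s_1\|>\delta\log n$ contribute at most $e^{-(\log n)^2/2}$. This proves (10).

On the event in (10), $\hat v=v_1+O(1/n)$ is interior and the training loss is at least $cn$. Thus $R=\sqrt n\,T+O(1)$. By (9), $\langle R,q(S)\rangle\le-\|q(s_1)\|$ on this event.

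Let $\Lambda^*(s)=\max_{v\in V}(\langle v,s\rangle-\Lambda(v))$, a $3B$-Lipschitz function. Every $y$ in the event satisfies
$$p_{v_1}(y)\le Ce^{\Lambda^*(s_0)+3B\|s_1-s_0\|}\le n^CW(s_0)\,e^{3B\|s_1-s_0\|}.$$
The second inequality follows by restricting the average that defines $W$ to heads within $n^{-1/2}$ of $v_0$.

Dividing (10) by this bound gives a lower bound on the number of such $y$. Substituting it in (8) yields $\|q(s_1)\|\le n^CW(s_0)e^{3B\|s_1-s_0\|}$. Since $\gamma\ge3B$, the choice of $s_1$ gives
$$\|q(s)\|\le n^CW(s_0)\,e^{\gamma\|s-s_0\|}\qquad\text{for all }s\in\mathbb R^r.$$

**Reducing the degree:** By Lemma D.4, $\sqrt n\,q/W(s_0)$ is bounded by $\exp(C\gamma\log D)$ on the complex unit ball around $s_0$. Its Taylor polynomial of degree $D'=\lceil C'\gamma\log D\rceil$, for a large constant $C'$, therefore has error $o(1)$ within distance $1/2$ of $s_0$. By (5), $D'\delta/\ell\to0$.

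Fix $\|v\|<2B$. With probability tending to one, $S$ lies in a grid cube whose center is such a point $s_0$. Apply Lemma B.2 with these Taylor polynomials as $Q$, and with $\tilde Q=\sqrt n\,q/W$. It gives $\mathbb E_X\mathbb E_v\operatorname{clip}\langle R,q(S)/W\rangle\to0$.

Now average over $\|v\|\le2B$ and use (4). It follows that $\mathbb E_X\mathbb E_v[1-\chi]\to0$ in Lebesgue measure as a function of $v$. The heads have a density under $\Pi$, so Lemma A.3 follows. ∎

## C Lower bounds

Here we use all $m$ samples and evaluate the features at $\theta^*$. In (D), assume $\beta<\beta^*$, and give the learner $m$ independent labels at each of the $d$ inputs. The original data can be simulated from these, so this only decreases the risk. The inputs are then deterministic. In both settings $e^{Cm}=t^{o(1)}$.

For a task $\tau=(P,v)$, the score for $\theta$ and its projected version are
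$$\Psi=\sum_j\dot\phi(x_j)v\,(y_j-\mu_j),\qquad\Psi^\perp=\sum_j\dot\phi^\perp(x_j)v\,(y_j-\mu_j).$$
Put $F=\Psi$ for a poor task and $F=\Psi-\Psi^\perp$ for a rich task. We will cancel $F$ by changing the task distribution.

### C.1 Approximating the score

Set
$$k=\Big\lceil\frac{\log t}{(\log\log t)^3}\Big\rceil,\quad\sigma=(\log t)^{-4},\quad\mathcal U=\sigma\{0,\dots,2k\}^r,\quad M=\exp\frac{\log t}{(\log\log t)^{3/2}}.$$
Call a function *admissible* if it has the form
$$G(y)=\sum_{u\in\mathcal U}h_u\frac{p_{v+u}(y)}{p_v(y)},\qquad h_u\in\mathbb R^p,\quad\sum_u\|h_u\|\le M.$$
Let $\mathcal E_\tau(X)$ be the minimum of $\mathbb E_v\|F-G\|^2$ over admissible $G$. Taking $G=0$ shows that $\mathcal E_\tau\le Cm$.

**Lemma C.1.** *In (C), $\mathbb E_X\mathcal E_\tau=o(m)$ for every rich or poor task. In (D), $\mathcal E_\tau\le\exp(-(\log t)^c)$, uniformly in $\tau$.*

*Proof.* The ratio $p_{v+u}/p_v$ is $e^{\langle u,S\rangle}$ times a factor $1+o(1)$ that does not depend on $y$. Define $\tilde S_l=(e^{\sigma S_l}-1)/\sigma$, so that $\tilde S=S+O(\sigma m^2)$.

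For a rich task, $F$ is affine in $S$ with bounded slope. Substituting $\tilde S$ for $S$ proves the claim.

For a poor task, call $y$ the *outcome* in (C), and call the vector of $d$ label counts the outcome in (D). There are only polylogarithmically many outcomes, and both $S$ and $F$ are functions of the outcome.

Take a small $\epsilon>0$ and put $\delta=m(\log t)^{\epsilon-1}$. Below we specify a set of typical outcomes. Call an outcome *isolated* if it is typical and its value of $S$ is more than $4\delta$ from that of every other typical outcome.

Let $L=Cm$ bound the diameter of the values of $\tilde S$. With $\mathsf T_k$ the Chebyshev polynomial, put
$$b(z)=\frac{\mathsf T_k\big(1+2(\delta^2-\|z\|^2)/L^2\big)}{\mathsf T_k(1+2\delta^2/L^2)},\qquad G(y)=\sum_{y'\text{ isolated}}F(y')\,b\big(\tilde S(y)-\tilde S(y')\big).$$
Expanded in the exponentials $e^{\langle u,S\rangle}$, this function has coefficient norm at most $(\log t)^{O(1)}(C\sigma^{-2})^k=o(M)$. So $G$ is admissible.

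We have $b(0)=1$ and $|b(z)|\le1$ for $\|z\|\le L$. Also $|b(z)|\le2e^{-k\delta/L}$ for $\delta\le\|z\|\le L$. Any point is within $\delta$ of at most one isolated value of $\tilde S$. Thus $\|G\|\le Cm$ at all outcomes, and
$$\mathbb E_X\mathcal E_\tau\le Cm^2\Pr(\text{the outcome is not isolated})+\exp(-(\log t)^{\epsilon/2}).\tag{11}$$

**Setting (C):** Use the finite partition and the probabilities $\tilde p$ from the proof of Lemma B.1, with the present $\epsilon$. Call $y$ typical if $\tilde p(y)\ge e^{-m(H_\tau+2\epsilon)}$. There are at most $e^{m(H_\tau+2\epsilon)}$ typical outcomes. By Hoeffding's inequality, the observed outcome is atypical with probability at most $e^{-cm}$.

Condition on the labels and on the set containing each input. The features remain independent and have bounded densities. Hence each $y'\ne y$ satisfies $\|S(y)-S(y')\|\le4\delta$ with probability at most $C\delta^r$. The probability in (11) is therefore at most
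$$e^{-cm}+(\log t)^{\alpha(H_\tau+2\epsilon)-r(1-\epsilon)+o(1)}.$$
For small $\epsilon$, this proves the claim when $\alpha>0$. When $\alpha=0$, call all $2^m=(\log t)^{o(1)}$ outcomes typical, which removes the first term.

**Setting (D):** Call a count vector typical if it is within $m^{1/2+\epsilon}$ of its mean. This fails with probability at most $C\exp(-cm^{2\epsilon})$.

Apply Lemma D.3 to $(\theta^*)^\top$. It shows that distinct typical count vectors have values of $S$ at distance at least $m^{-(d-r)/(2r)-C\epsilon}$. Since $\beta(d+r)/(2r)<1$, this exceeds $4\delta$ for small $\epsilon$. Every typical outcome is therefore isolated, and (11) gives the claim. ∎

### C.2 Realizing the approximation by tasks

Let $Q_{\theta,\tau}(X,y)$ be the density of the data of one task. In (C), it is taken with respect to $P_0^m$ times counting measure.

**Lemma C.2.** *There are a function $G(X,y)$ and a finitely supported $\mathbb R^p$-valued measure $\nu_\tau$ on $\mathcal M(2\kappa,2B)$ such that*
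$$\int Q_{\theta^*,\tau'}\,\nu_\tau(d\tau')=(G-\mathbb EG)\,Q_{\theta^*,\tau},\qquad\mathbb E\|F-G\|^2\le\mathbb E_X\mathcal E_\tau+o(1).$$
*The measure has total mass zero. Its total variation and $\sup\|G\|$ are $t^{o(1)}$, uniformly in $\tau$. In (D), the $o(1)$ term is absent and only the heads are changed.*

*Proof.* In (D), take the optimal coefficients and place mass $h_u$ at the task $(P_0,v+u)$. Then subtract a point mass at $\tau$ to make the total mass zero.

In (C), the coefficients depend on $X$. Partition the input space into $N=M^{O(1)}$ sets, on each of which $\phi$ and $\dot\phi$ vary by at most $M^{-3}$. For fixed admissible coefficients, $\mathbb E_v\|F-G\|^2$ then varies by at most $e^{Cm}/M=o(1)$ on each product of these sets.

On each product, use the optimal coefficients at a fixed representative, chosen consistently under permutations. This gives symmetric step functions $h_u(X)$ with the required error.

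For indicators $f_1,\dots,f_m$ of sets in the partition, inclusion–exclusion gives
$$\frac1{m!}\sum_{\pi}\prod_jf_{\pi(j)}(x_j)=\frac{m^m}{m!}\sum_{J\subseteq[m]}(-1)^{m-|J|}\prod_j\Big(1+\frac1m\sum_{l\in J}f_l(x_j)\Big),$$
where $\pi$ runs over permutations of $[m]$. Each factor on the right lies in $[1,2]$. After normalization, it is the density with respect to $P$ of a distribution $P'$ with $1/2\le dP'/dP\le2$.

Hence $h_u(X)P^m(dX)$ is a linear combination of product measures $(P')^m$, with coefficient norm at most $M(4eN)^m=t^{o(1)}$. Place these coefficients at the tasks $(P',v+u)$, sum over $u$, and subtract a point mass at $\tau$ as before. ∎

The construction can be made measurable in $\tau$, for example by taking minimizers of least Euclidean norm.

### C.3 Proof of the lower bounds in Theorems 1 and 3

Let $\bar\nu_\tau$ be the normalized variation measure of $\nu_\tau$, or the point mass $\delta_\tau$ if $\nu_\tau=0$. For $\|\theta-\theta^*\|\le t^{-1/3}$, define
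$$\Pi_{\theta,\tau}=(1-t^{-1/4})\,\delta_\tau+t^{-1/4}\,\bar\nu_\tau-\langle\theta-\theta^*,\nu_\tau\rangle,\qquad\Pi_\theta=\int\Pi_{\theta,\tau}\,\Pi(d\tau).$$
The total variation of $\nu_\tau$ is $t^{o(1)}$. So, for large $t$, these are probability measures and $(\theta,\Pi_\theta)\in\mathcal N_t$.

All densities $Q_{\theta,\tau'}$ lie between $e^{-Cm}$ and $e^{Cm}$. Their first two derivatives in $\theta$ are bounded by $e^{Cm}$. By Lemma C.2, the mixture $\bar Q_\theta=\int Q_{\theta,\tau'}\,\Pi_{\theta,\tau}(d\tau')$ therefore satisfies
$$\bar Q_\theta=Q_{\theta^*,\tau}\big(1+O(t^{-1/5})\big),\qquad\nabla_\theta\bar Q_\theta=Q_{\theta^*,\tau}\big(\Psi-G+\mathbb EG+O(t^{-1/5})\big).$$
Its Fisher information is $\operatorname{Cov}(\Psi-G)+O(t^{-1/6})$, uniformly in $\theta$ and $\tau$. Hiding $\tau$ can only decrease Fisher information. Thus the information of one task drawn from $(\theta,\Pi_\theta)$ is at most the $\Pi$-average of this matrix.

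In (C), $\Psi-F$ equals $\Psi^\perp$ for a rich task and zero for a poor task. Also $\operatorname{Cov}(\Psi^\perp)=mI_\tau$. By Lemma C.1 and dominated convergence, the average is $m(I_\alpha+o(1))$. In (D), it has norm at most $\exp(-(\log t)^c)$.

Finally, apply Theorem D.2 with a smooth prior on the ball of radius $t^{-1/3}$, whose Fisher information is $O(t^{2/3})$. In (C) this gives $\liminf mt\,\mathcal R_t\ge\operatorname{tr}(I_\alpha^{-1})$. In (D) it gives $\mathcal R_t\ge\exp((\log t)^c)/t$, after decreasing $c$. ∎

## D Known results and technical lemmas

**Theorem D.1 ([Won93]).** *Let $q\not\equiv0$ be a polynomial of degree at most $D$ on $\mathbb R^r$. In a ball of radius $\ell$, the points within $\delta$ of the zero set of $q$ have volume at most $C_r\sum_{j=1}^r(D\delta)^j\ell^{r-j}$.*

**Theorem D.2 (van Trees inequality; see [GL95]).** *Consider $t$ independent observations from a $C^1$ family of densities that are bounded away from zero and have bounded derivatives. Let $J(\theta)$ be the Fisher information of one observation. Let $\theta$ have a compactly supported $C^1$ prior density with finite Fisher information $J_0$. Then every estimator satisfies*
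$$\mathbb E\|\hat\theta-\theta\|^2\ge\operatorname{tr}\big[(t\,\mathbb EJ(\theta)+J_0)^{-1}\big].$$

**Lemma D.3 (convergence case of the Khintchine–Groshev theorem).** *For almost every $A\in\mathbb R^{b\times a}$ and every $\epsilon>0$, there is $c>0$ such that*
$$\operatorname{dist}(Ak,\mathbb Z^b)\ge c\|k\|^{-a/b-\epsilon}\qquad\text{for all }k\in\mathbb Z^a\setminus\{0\}.$$

*Proof.* If $A$ is uniform in a unit cube, then $Ak$ is uniform modulo $\mathbb Z^b$. The inequality with $c=1$ fails with probability $O(\|k\|^{-a-b\epsilon})$, which is summable over $k$. Apply the Borel–Cantelli lemma. ∎

**Lemma D.4.** *Let $q$ be a vector-valued real polynomial of degree at most $D$ such that $\|q(s)\|\le Me^{\gamma\|s\|}$ on $\mathbb R^r$, where $M,\gamma>0$. Then the inequality is strict for $\|s\|\ge3D/\gamma$. Moreover, for real $x$ and $y\ne0$,*
$$\|q(x+iy)\|\le CM\exp\Big(\gamma\|x\|+C\gamma\|y\|\log\Big(e+\frac D{\gamma\|y\|}\Big)\Big).$$

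*Proof.* First let $f$ be a univariate polynomial of degree at most $D$ with $|f(s)|\le e^{|s|}$. It is bounded by $e^D$ on $[-D,D]$. The extremal property of Chebyshev polynomials gives
$$|f(s)|\le(2e|s|/D)^D\qquad\text{for }|s|\ge D.$$
This is smaller than $e^{|s|}$ for $|s|\ge3D$. Using the two bounds in the Poisson inequality gives, for $b>0$,
$$\log|f(ib)|\le\frac{2b}\pi\int_0^D\frac{s\,ds}{s^2+b^2}+\frac{2b}\pi\int_D^\infty\frac{D\log(2es/D)}{s^2}\,ds\le Cb\log(e+D/b).$$

Apply these facts, after rescaling, to the inner products of $q$ with unit vectors. For the first claim, restrict to lines through the origin. For the second, restrict to the line through $x$ in direction $y$. ∎

**Lemma D.5.** *In setting (C), every bounded measurable function $F$ satisfies*
$$\mathbb E_{P_0}\big[F(x)e^{i\langle\omega,\phi_\theta(x)\rangle}\big]\to0\qquad\text{as }\|\omega\|\to\infty\text{ and }\theta\to\theta^*.$$

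*Proof.* Approximate $F$ times the density of $P_0$, in $L^1$, by a smooth function with compact support in the open set where $\nabla_x\phi_{\theta^*}$ has rank $r$. On this support, $\|\nabla_x\langle\omega,\phi_\theta\rangle\|\ge c\|\omega\|$ for $\theta$ near $\theta^*$. One integration by parts bounds the corresponding integral by $C/\|\omega\|$. ∎
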